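\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{fact}[lemma]{Fact}
\newtheorem{definition}{Definition}[section]
\newtheorem{construction}{Construction}[section]
\newtheorem{example}{Example}[section]

\newcommand{\Wit}{\mbox{$(|\mathrm{Wit})$}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}

\title{Distance-Based Revision and Large Cardinals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that no pseudo-distance represents a given revision operator. How many
worlds must one inspect to find this out? We consider operators defined on all
non-empty sets of worlds and satisfying a necessary witness condition. For
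symmetric pseudo-distances, finitely many worlds suffice. Without symmetry,
fewer than $\kappa$ worlds always suffice if and only if $\kappa$ is an
$\omega_1$-strongly compact cardinal. It follows that some set of postulates,
possibly infinitary but universal in their set variables, characterizes the
representable operators if and only if such a cardinal exists. For the revision
of theories we prove, in ZFC, that no set of such postulates characterizes
representability in all propositional languages.
\end{abstract}

\section{Introduction}

\subsection{Overview and related work}

In the semantics of Lehmann, Magidor and Schlechta \cite{LMS}, revising a set
$A$ of worlds by a set $B$ yields the set $A\mid B$ of the elements of $B$
nearest to $A$. One pseudo-distance must account for all revisions at once. An
agent might do less than this. For every small collection of worlds there might
be a pseudo-distance that explains its revisions inside that collection. Must
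there then be one that explains them all? What does ``small'' have to mean?

For symmetric pseudo-distances, it may mean finite. For general ones we
determine the answer exactly, and it is a large cardinal. Among operators that
are defined on all non-empty sets and satisfy the witness condition of
Definition~\ref{d:wit}, representability is decided by the sets of fewer than
$\kappa$ worlds precisely when $\kappa$ is $\omega_1$-strongly compact
(Proposition~\ref{p:main}).

This bears on the problem left open in \cite{LMS}, that of characterizing
non-symmetric distance-based revision on infinite domains by universal
conditions. We read ``universal conditions'' generously: there may be any set of
them, they may be infinitely long, and they may quantify freely over individual
worlds. For operators on all non-empty sets, such a characterization exists if
and only if there is an $\omega_1$-strongly compact cardinal
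(Corollary~\ref{c:main}). For revisions of theories, there is none that covers
all propositional languages, whatever cardinals exist (Corollary~\ref{c:log}).

\subsubsection{Related work}

The representation results of \cite{LMS} extend the postulates of \cite{AGM}.
They cover symmetric pseudo-distances on arbitrary domains, by a loop condition,
and general pseudo-distances on finite domains. That paper also reports a
communication of Areces and Becher on the infinite non-symmetric case, with
partly existential conditions. We have not seen those conditions and make no
claim about them.

The closest negative results are due to Schlechta \cite{Sch} and Ben-Naim
\cite{BN}. They exclude characterizations by universal conditions that apply the
operator a bounded finite number of times. Their obstructions are long finite
loops, so they do not exclude an infinite list of conditions, and in the
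symmetric case such a list exists. Our obstructions are infinite and defeat
infinite lists. We borrow one device from Schlechta's ``hamster wheel'': a
comparison between two distances is hidden by making the cross distances small,
and is exposed by making them large. Tur\'an and Yaggie \cite{TY} use finite
model theory to prove non-characterizability for a class of revisions based on
partial orders.

The $\omega_1$-strongly compact cardinals were introduced by Bagaria and Magidor
\cite{BMa,BMb}, who related them to group radicals, products of Lindel\"of
spaces and reflection; see also Usuba \cite{Us}. The result nearest to ours in
form is their characterization by compactness for list colouring, due to Feller
and Holy \cite{FH}. There the set of colours is fixed in advance, whereas the
values of a pseudo-distance may lie in any total order. The passage from the
cardinal to compactness is the usual ultraproduct argument, and our work lies in
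the converse. It combines a Ramsey argument that makes a function behave
uniformly, a method familiar from \cite{BP}, with the extraction of an
ultrafilter from influential sets of coordinates, as in the treatment of Arrow's
theorem in \cite{KS}.

\subsubsection{Structure of this paper}

Sections 1.2--1.4 fix the notions of operator, postulate and large cardinal.
Section 2 treats operators on arbitrary sets. The main result is stated in
Section 2.2. Section 2.3 shows how to code an ordering problem by an operator,
Section 2.4 gives an ordering problem whose solutions yield countably complete
ultrafilters, and Section 2.5 finishes the proof. Section 3 applies the same
coding to theories. We work in ZFC.

\subsection{Revision based on pseudo-distances}

The next definition follows \cite{LMS}.

\begin{definition}
A \emph{pseudo-distance} on a set $U\ne\emptyset$ of worlds is a function $d$
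from $U\times U$ to a totally ordered set. It is \emph{symmetric} if always
$d(a,b)=d(b,a)$. It \emph{respects identity} if there is a least value, taken
exactly on the pairs $(a,a)$. Put
\[
A\mid_d B=\{b\in B:\exists a\in A\ \forall a'\in A\ \forall b'\in B\ \
d(a,b)\le d(a',b')\}.
\]
An \emph{operator} on $U$ assigns to all non-empty $A,B\subseteq U$ a non-empty
set $A\mid B\subseteq B$. It is \emph{representable} if it equals $\mid_d$ for
some pseudo-distance $d$.
\end{definition}

The \emph{restriction} of an operator to a non-empty $V\subseteq U$ is the
operator on $V$ obtained by allowing only arguments $A,B\subseteq V$.
Restrictions of representable operators are representable.

Small restrictions place no constraint on $A\mid B$ for large $A$ and $B$. For
our question to make sense, we need a condition that connects the two.

\begin{definition}\label{d:wit}
The \emph{witness condition} is:

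\smallskip\noindent
\Wit\quad If $b\in A\mid B$, there is $a\in A$ such that, for all $a'\in A$ and
$b'\in B$,
\[
b\in\{a,a'\}\mid\{b,b'\}\subseteq A\mid B.
\]
We call $a$ a \emph{witness} for $b$.
\end{definition}

Every representable operator satisfies \Wit: choose $a$ so that $(a,b)$
minimizes $d$ on $A\times B$. The condition is a two-sided form of
\cite[Fact 2.3(7)]{LMS}.

\subsection{Postulates}

\begin{definition}\label{d:post}
Take any number of set variables $X_i$, and world variables $x,y,\ldots$
\emph{Terms} are built from the $X_i$ and the singletons $\{x\}$ by finitely
many applications of $\cup$, $\cap$ and $\mid$. By convention, $A\mid B$ is
empty if $A$ or $B$ is. \emph{Formulas} are built from the expressions $x\in t$,
for $t$ a term, by negation, conjunction of arbitrary sets of formulas, and
quantification of single world variables.

A \emph{postulate} is a formula with no free world variable. Its \emph{size} is
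the number of its subformulas. An operator \emph{satisfies} a postulate if the
postulate is true under every assignment of non-empty sets to the $X_i$.
\end{definition}

Inclusions and equations between terms are expressible, and terms may describe
iterated revisions. The condition \Wit\ is a finite postulate. Each condition on
$\mid$ in the representation results of \cite{LMS} amounts to countably many
finite postulates.

A set of postulates \emph{characterizes} a class of operators if the class
consists exactly of the operators, on arbitrary sets of worlds, that satisfy
them all.

\subsection{$\omega_1$-strongly compact cardinals}

Let $\cP_\kappa(X)$ be the set of subsets of $X$ of size less than $\kappa$. A
\emph{cone} is a set $\{i\in\cP_\kappa(X):s\subseteq i\}$ with $s\subseteq X$
finite. An ultrafilter on $\cP_\kappa(X)$ is \emph{fine} if it contains all
cones, and \emph{countably complete} if it is closed under countable
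intersections.

\begin{definition}
An uncountable cardinal $\kappa$ is \emph{$\omega_1$-strongly compact} if, for
every set $X$ with $|X|\ge\kappa$, there is a countably complete fine
ultrafilter on $\cP_\kappa(X)$.
\end{definition}

This is one of the equivalent forms of the notion of \cite{BMa,BMb}. Strongly
compact cardinals have the property, and if $\kappa$ has it, there is a
measurable cardinal $\le\kappa$; see \cite[Theorems 1.7 and 1.8]{Us}.

\section{The algebraic results}

\subsection{Introduction}

We begin by locating the difficulty. Say that $d$ \emph{fits} an operator if
$A\mid B=A\mid_d B$ for all finite non-empty $A,B$. The \emph{column} of $b$ is
the set of values $\{d(a,b):a\in U\}$.

\begin{lemma}\label{l:col}
Let $\mid$ satisfy \Wit.

(1) $b\in A\mid B$ iff $b\in B$ and
$\exists a\in A\ \forall a'\in A\ \forall b'\in B\ \ b\in\{a,a'\}\mid\{b,b'\}$.

(2) $d$ represents $\mid$ iff $d$ fits $\mid$ and all its columns are
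well-ordered.
\end{lemma}

\begin{proof}
(1) From left to right, take a witness. Conversely, let $a$ be as on the right.
Choose $b'\in A\mid B$ with witness $a'$. Then
$b\in\{a,a'\}\mid\{b,b'\}\subseteq A\mid B$.

(2) If $d$ represents $\mid$, then $A\mid_d\{b\}\ne\emptyset$ for every
$A\neq\emptyset$, so the column of $b$ is well-ordered.

Suppose now that $d$ fits and has well-ordered columns. Let $b\in A\mid B$ have
witness $a$. For all $a'\in A$ and $b'\in B$ we have
$b\in\{a,a'\}\mid_d\{b,b'\}$, so
\[
\min_{x\in A}d(x,b)\le\min\{d(a,b),d(a',b)\}\le d(a',b').
\]
Thus $b\in A\mid_d B$. For the other inclusion, keep one such $b$ and $a$, and
let $(a',b')$ minimize $d$ on $A\times B$. Then
$b'\in\{a,a'\}\mid_d\{b,b'\}=\{a,a'\}\mid\{b,b'\}\subseteq A\mid B$.
\end{proof}

\begin{lemma}\label{l:ls}
Let $\mu$ be infinite. If an operator satisfies \Wit\ and violates a postulate
of size at most $\mu$, then some restriction to at most $\mu$ worlds violates
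that postulate.
\end{lemma}

\begin{proof}
Let $\varphi$ be the postulate, and fix sets $X_i$, at most $\mu$ of them, that
make it false. Let $R(a,a',b,b')$ mean $b\in\{a,a'\}\mid\{b,b'\}$. By
Lemma~\ref{l:col}(1) and induction on $t$, each expression $x\in t$ is
equivalent to a first-order formula in $R$ and the $X_i$. So $\varphi$
translates into an $L_{\infty\omega}$-sentence $\varphi^*$, with at most $\mu$
subformulas, which is false in $(U,R,(X_i)_i)$. The same translation is correct
for every operator satisfying \Wit, and restrictions inherit \Wit.

Choose a point in each $X_i$ and close under Skolem functions for the
subformulas of $\varphi^*$. This gives a non-empty $V$ of size at most $\mu$
such that $\varphi^*$ is false in $(V,R\cap V^4,(X_i\cap V)_i)$. The restriction
to $V$ violates $\varphi$.
\end{proof}

\subsection{The result for not necessarily symmetric pseudo-distances}

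\begin{proposition}\label{p:main}
For an uncountable cardinal $\kappa$, the following are equivalent.

(a) $\kappa$ is $\omega_1$-strongly compact.

(b) Every operator that satisfies \Wit, and whose restrictions to fewer than
$\kappa$ worlds are all representable, is representable.

(c) The representable operators are characterized by a set of postulates, each
of size less than $\kappa$.

The equivalence also holds if ``representable'' is read throughout as
``representable by an identity-respecting pseudo-distance''.
\end{proposition}

\begin{corollary}\label{c:main}
Some set of postulates characterizes the representable operators iff there is an
$\omega_1$-strongly compact cardinal.
\end{corollary}

Indeed, the sizes of the members of a set of postulates are bounded. So there is
no characterization if there is no measurable cardinal, for instance in the
constructible universe, and there is one if a strongly compact cardinal exists.
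If ZFC is consistent with a strongly compact cardinal, the existence of a
characterization is independent of ZFC.

The hard implication is from (b) to (a). The next two sections prepare it.

\subsection{Coding ordering problems by operators}

\begin{definition}
A \emph{system} is a triple $(P,E,\cW)$, where $E$ is an irreflexive binary
relation on the set $P$, and $\cW$ is a family of subsets of $P$.

A function $h$ from $Q\subseteq P$ to a total order is \emph{increasing} if
$h(p)<h(q)$ whenever $p,q\in Q$ and $(p,q)\in E$. It is a \emph{solution on $Q$}
if, in addition, $h[W\cap Q]$ is well-ordered for each $W\in\cW$. A
\emph{solution} is a solution on $P$.
\end{definition}

We want to turn each $W$ into part of a column. The operator should reveal the
inequalities required by $E$, but must not commit itself to any particular
solution, since there may be none.

\begin{construction}\label{con}
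Let $(P,E,\cW)$ be a system. The set $N$ of \emph{nodes} is the disjoint union
of $P$, $E$ and $\{(p,W):p\in W\in\cW\}$. The set $C$ of \emph{targets} consists
of distinct new objects $c_x$, for $x\in P\cup E$, and $c_W$, for $W\in\cW$.
Each node has a target: $c(x)=c_x$ for $x\in P\cup E$, and $c((p,W))=c_W$.

A node $p\in P$ is a \emph{neighbour} of each node $(p,q)\in E$, $(q,p)\in E$
and $(p,W)$, and they are neighbours of $p$. There are no other neighbours. Thus
of two neighbours exactly one lies in $P$, and distinct neighbours of $p\in P$
have distinct targets.

Let $U$ be any set that includes $N$, $C$ and one further element $\infty$. The
\emph{rank} of $(u,v)\in U\times U$ is
\begin{itemize}
\item[0,] if $u=v$;
\item[1,] if $u\ne v=\infty$;
\item[2,] if $u\in N$, $v\in C$, and $v$ is the target neither of $u$ nor of a
neighbour of $u$;
\item[3,] if $u\in N$ and $v=c(u)$;
\item[4,] in all other cases.
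\end{itemize}
Given non-empty $A,B\subseteq U$, we \emph{select} all pairs of least rank in
$A\times B$, with one exception. Suppose that the least rank is 3, and that
\[
S=\{x\in A\cap N:c(x)\in B\}
\]
consists of a node $e=(p,q)\in E$ and exactly one of $p,q$. If $S=\{p,e\}$, we
select only $(p,c_p)$. If $S=\{e,q\}$, we select only $(e,c_e)$.

Let $A\mid B$ be the set of second components of the selected pairs.
\end{construction}

\begin{fact}\label{f:code}
The operator of Construction~\ref{con} has the following properties.

(1) It satisfies \Wit.

(2) $A\mid B$ is $A\cap B$, or $\{\infty\}$, or $B$, or else $\infty\notin B$
and $A\mid B\subseteq B\cap C$.

(3) If the least rank in $A\times B$ is 3, then either all nodes in $S$ have the
same target, or $S$ consists of two neighbours.

(4) If $d$ fits $\mid$, then $h(p)=d(p,c_p)$ is increasing on $P$, and
$d((p,W),c_W)=h(p)$ for all $p\in W\in\cW$.

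(5) Let $h$ be increasing on $Q\subseteq P$. Let $V\subseteq U$ be non-empty,
and suppose that each element of $P$ that is a node in $V$, or a component of a
node in $V$, lies in $Q$. Then there is an identity-respecting pseudo-distance
$d_h$ on $V$ such that $A\mid B=A\mid_{d_h}B$ for non-empty $A,B\subseteq V$,
whenever $h$ attains a minimum on each non-empty set
\[
A_W=\{p\in W:(p,W)\in A\}\qquad(W\in\cW).
\]
\end{fact}

\begin{proof}
(1) Let $(a,b)$ be selected in $A\times B$, and let
$(a,b)\in A'\times B'\subseteq A\times B$. The two rectangles have the same
least rank. We claim that the pairs selected in $A'\times B'$ are those selected
in $A\times B$ that lie in $A'\times B'$. This is clear unless the least rank is
3. In that case use (3), which is proved independently below. If all nodes in
$S$ have one target, the exception applies to neither rectangle. If $S$ consists
of two neighbours, the corresponding set for $A'\times B'$ is $S$ or $\{a\}$,
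and the claim again holds. Hence $b\in A'\mid B'\subseteq A\mid B$, and $a$ is a
witness for $b$.

(2) The least ranks 0, 1 and 4 give the first three possibilities. If the least
rank is 2 or 3, then $\infty\notin B$ and only targets are chosen.

(3) Let $x,y\in S$ have different targets. Since $(x,c(y))$ does not have rank
2, some neighbour of $x$ has the same target as $y$. Likewise, some neighbour of
$y$ has the same target as $x$. A node in $P$ shares its target with no other
node. Hence exactly one of $x,y$ lies in $P$, and they are neighbours.

So if $S$ has two targets, it contains some $p\in P$ and a neighbour $y$ of $p$.
A third element $z$ has a target other than $c_p$, so it is a neighbour of $p$.
Then $c(z)\ne c(y)$, so $y$ and $z$ are neighbours. This is impossible, as
neither lies in $P$.

(4) Write $D(x)=d(x,c(x))$, and let $x,y$ be neighbours. The pairs $(x,c(y))$
and $(y,c(x))$ have rank 4. Thus $\{x\}\mid\{c(x),c(y)\}=\{c(x)\}$, which gives
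$D(x)<d(x,c(y))$. Similarly $D(y)<d(y,c(x))$. Consequently
\[
c(x)\in\{x,y\}\mid\{c(x),c(y)\}\quad\mbox{iff}\quad D(x)\le D(y).
\]
The selection rule now yields $D(p)<D(e)<D(q)$ for $e=(p,q)\in E$, and
$D(p)=D((p,W))$.

(5) Give the nodes in $V$ the lexicographically ordered weights
\[
w(p)=w((p,W))=(h(p),0),\qquad w((p,q))=(h(p),1).
\]
Let $d_h(u,v)$ be the rank of $(u,v)$ if this is not 3, and $w(u)$ otherwise.
Order these values by placing all weights between 2 and 4. Then $d_h$ respects
identity, and the required equation is immediate unless the least rank in
$A\times B$ is 3. In that case, apply (3).

If all nodes in $S$ have one target, then $S$ is a singleton or has the form
$\{(p,W):p\in A_W\}$. So $w$ attains a minimum on $S$, and both sides of the
equation consist of that target. If $S$ consists of two neighbours, the equation
follows from $w(p)<w((p,q))<w(q)$ and $w(p)=w((p,W))$, for those of these nodes
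that lie in $V$.
\end{proof}

\begin{lemma}\label{l:code}
Let $\kappa$ be infinite. Suppose a system has no solution, but has a solution
on every set of size less than $\kappa$. Then its operator satisfies \Wit\ and
is not representable, while each restriction to fewer than $\kappa$ worlds is
representable by an identity-respecting pseudo-distance.
\end{lemma}

\begin{proof}
Fact~\ref{f:code}(1) gives \Wit. A representing $d$ would have well-ordered
columns, so Fact~\ref{f:code}(4) would give a solution. If $|V|<\kappa$, there
is a set $Q$ as in Fact~\ref{f:code}(5) with $|Q|<\kappa$. For a solution $h$ on
$Q$, the pseudo-distance $d_h$ represents the restriction to $V$.
\end{proof}

\begin{example}\label{e:fin}
Let $P$ be the set of negative integers, $E$ their usual order, and $\cW=\{P\}$.
Lemma~\ref{l:code} gives a non-representable operator on a countable set, which
satisfies \Wit\ and whose finite restrictions are representable. So (b) of
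Proposition~\ref{p:main} fails for $\kappa=\aleph_0$.
\end{example}

One might expect forced descending sequences to be the only obstruction besides
finite loops. Countable restrictions would then suffice. This fails at the first
opportunity.

\begin{example}\label{e:aleph}
There is a non-representable operator on $\aleph_1$ worlds, which satisfies
\Wit\ and whose countable restrictions are representable. By Lemma~\ref{l:ls},
it satisfies every postulate of countable size that holds for all representable
operators.
\end{example}

\begin{proof}
Fix a set of $\aleph_1$ infinite binary sequences. For each $x$ in it and each
$m<\omega$, take two points $t^x_m$ and $p^x_m$. Let $\cW$ consist of the sets
$W_x=\{p^x_m:m<\omega\}$. Let $E$ consist of all pairs $(t^x_{m+1},t^x_m)$ and
$(t^x_{m+1},p^x_m)$, together with $(p^x_m,t^y_m)$ whenever $x$ and $y$ first
differ at position $m$. We verify the hypotheses of Lemma~\ref{l:code} for
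$\kappa=\aleph_1$.

Suppose $h$ is a solution. Call $m$ \emph{low for $x$} if $h(p^x_m)<h(t^x_m)$.
If $m<n$ and $n$ is low for $x$, then
$h(p^x_n)<h(t^x_n)\le h(t^x_{m+1})<h(p^x_m)$. As $h[W_x]$ is well-ordered, only
finitely many numbers are low for $x$. So there is $k$ such that infinitely many
$x$ have no low number $\ge k$. Two of these, $x$ and $y$, first differ at some
$m\ge k$. We get the contradiction
\[
h(t^x_m)\le h(p^x_m)<h(t^y_m)\le h(p^y_m)<h(t^x_m).
\]

Now consider only the points belonging to countably many distinct sequences
$x_0,x_1,\ldots$ For $x$ among them, let $r(x,m)$ be the least $j$ such that
$x_j$ agrees with $x$ below $m$. This is non-decreasing in $m$. Put
$\varepsilon(x,m)=0$ if $x=x_{r(x,m)}$, and $\varepsilon(x,m)=2$ otherwise. In
the lexicographic order on $\mathbb{Z}^3$, define
\[
h(t^x_m)=(-r(x,m),\varepsilon(x,m),-2m),
\]
\[
h(p^x_m)=\begin{cases}
(-r(x,m),1,0)&\mbox{if }\varepsilon(x,m)=0,\\
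h(t^x_{m+1})+(0,0,1)&\mbox{otherwise.}
\end{cases}
\]
If $\varepsilon(x,m)=0$, then $r(x,m+1)=r(x,m)$, and this equality in turn
implies $\varepsilon(x,m+1)=\varepsilon(x,m)$. Hence $h(t^x_{m+1})$ is below
both $h(t^x_m)$ and $h(p^x_m)$.

Let $x,y$ first differ at $m$, so that $r(y,m)=r(x,m)$. If $r(x,m+1)>r(x,m)$,
the first coordinate gives $h(p^x_m)<h(t^y_m)$. Otherwise $x_{r(x,m)}$ agrees
with $x$ at position $m$, so $\varepsilon(y,m)=2$, and the second or third
coordinate gives the inequality. Thus $h$ is increasing. Finally,
$\varepsilon(x,m)=0$ for all large $m$, so $h[W_x]$ is finite.
\end{proof}

\subsection{From solutions to ultrafilters}

Fix an uncountable cardinal $\kappa$ and a set $\Omega$ with
$|\Omega|\ge\kappa$. Put $I=\cP_\kappa(\Omega)$ and $\rho=2^{2^{|I|}}$. We use
the following case of the Erd\H{o}s--Rado theorem \cite{ER}: every colouring of
the three-element subsets of $(2^{2^\rho})^+$ by $\rho$ colours has a
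homogeneous set of size $\rho^+$.

\begin{definition}\label{d:sys}
Let $\Lambda$ be the cardinal $(2^{2^\rho})^+$ with its order \emph{reversed}.
The system $\Sigma=(P,E,\cW)$ is given by:
\begin{itemize}
\item $P$ is the set of all functions from $I$ to $\Lambda$;
\item $(f,g)\in E$ iff $f(i)<g(i)$ in $\Lambda$ for all $i$ in some cone;
\item $W\subseteq P$ belongs to $\cW$ iff $\{f(i):f\in W\}$ is finite for every
$i\in I$.
\end{itemize}
\end{definition}

Cones are non-empty, so $E$ is irreflexive.

\begin{fact}\label{f:local}
$\Sigma$ has a solution on every $Q\subseteq P$ with $|Q|<\kappa$.
\end{fact}

\begin{proof}
For each pair in $E\cap(Q\times Q)$, choose a finite subset of $\Omega$ defining
a cone on which the inequality holds. The union $i$ of these finite sets has
size less than $\kappa$, so it belongs to all the chosen cones. Then $h(f)=f(i)$
is increasing on $Q$, and each $h[W\cap Q]$ is finite.
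\end{proof}

\begin{lemma}\label{l:ultra}
If $\Sigma$ has a solution, there is a countably complete fine ultrafilter on
$I$.
\end{lemma}

\begin{proof}
Let $h$ be a solution. Write $\bar u$ for the constant function with value $u$,
and $[X;t,s]$ for the function with value $t$ on $X\subseteq I$ and $s$
elsewhere. Colour each triple $s<u<t$ of $\Lambda$ by the family
\[
\{X\subseteq I:h(\bar u)<h([X;t,s])\}.
\]
There are at most $\rho$ colours. Let $H$ be a homogeneous set of size $\rho^+$,
with colour $\cG$. Thus, for all $s<u<t$ in $H$,
\begin{equation}\label{eq:G}
X\in\cG\quad\mbox{iff}\quad h(\bar u)<h([X;t,s]).
\end{equation}
As $h$ is increasing, $I\in\cG$ and $\emptyset\notin\cG$.

\medskip\noindent
\emph{Step 1: If $X\in\cG$ and $X\cap J\subseteq X'$ for a cone $J$, then
$X'\in\cG$.}

Choose $s<s'<u<t<t'$ in $H$. At each point of $J$, the function $[X;t,s]$ is
strictly below $[X';t',s']$. So $h(\bar u)<h([X;t,s])<h([X';t',s'])$.

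\medskip
Call $D\subseteq I$ \emph{pivotal} if there is $X\notin\cG$ with $X\cup D\in\cG$.
The set $I$ is pivotal. By Step 1, supersets of pivotal sets are pivotal, and the
complement of a cone is not pivotal. The union of two non-pivotal sets is
non-pivotal, as one sees by adding them to $X$ one at a time. So the non-pivotal
sets form a proper ideal.

\medskip\noindent
\emph{Step 2: There is no sequence $(D_n)_{n<\omega}$ of pivotal sets such that
each $i\in I$ lies in $D_n$ for only finitely many $n$.}

Suppose there is one. Choose $X_n\notin\cG$ with $X_n\cup D_n\in\cG$. Since $H$
is an uncountable reversed well-order, it contains elements
\[
\top'>\top>u_0>s_0>v_0>t_0>u_1>s_1>v_1>t_1>\cdots>\bot>\bot'.
\]
Let $f_n$ take the value $v_n$ on $D_n$, the value $\top$ on
$X_n\setminus D_n$, and the value $\bot$ elsewhere. At every point of $I$,
\[
[X_n\cup D_n;t_n,\bot']<f_n<[X_n;\top',s_n].
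\]
Apply (\ref{eq:G}) to the triples $\bot'<u_{n+1}<t_n$ and $s_n<u_n<\top'$. We
obtain
\[
h(\bar u_{n+1})<h([X_n\cup D_n;t_n,\bot'])<h(f_n)
<h([X_n;\top',s_n])\le h(\bar u_n).
\]
Hence $h(f_0)>h(f_1)>\cdots$. But for each $i$, all but finitely many $f_n(i)$
lie in $\{\top,\bot\}$. So $\{f_n:n<\omega\}\in\cW$, and $h$ is not a solution.

\medskip\noindent
\emph{Step 3: The ultrafilter.}

Some pivotal set $D$ is not the union of two disjoint pivotal sets. Otherwise
repeated splitting of $I$ would give infinitely many pairwise disjoint pivotal
sets, against Step 2. Put
\[
\cU=\{X\subseteq I:D\setminus X\mbox{ is not pivotal}\}.
\]
This is a proper filter containing all cones, and by the choice of $D$ it is an
ultrafilter.

Suppose that $Y_n\in\cU$ for $n<\omega$, but $Y=\bigcap_n Y_n\notin\cU$. The
sets $(Y_0\cap\cdots\cap Y_n)\setminus Y$ belong to $\cU$, so they are pivotal.
They decrease and have empty intersection, which contradicts Step 2. Thus $\cU$
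is countably complete.
\end{proof}

\subsection{Proof of Proposition~\ref{p:main}}

We treat both readings of ``representable'' at the same time.

\medskip\noindent
(b)$\Rightarrow$(a). Suppose (a) fails. Choose $\Omega$ with $|\Omega|\ge\kappa$
such that $\cP_\kappa(\Omega)$ carries no countably complete fine ultrafilter.
By Fact~\ref{f:local} and Lemma~\ref{l:ultra}, the system $\Sigma$ meets the
hypotheses of Lemma~\ref{l:code}. Its operator refutes (b) in both readings.

\medskip\noindent
(a)$\Rightarrow$(b). Let $\mid$ be an operator on $U$ as in (b). We may assume
$|U|\ge\kappa$. Let $\cU$ be a countably complete fine ultrafilter on
$\cP_\kappa(U)$. For each non-empty $V\in\cP_\kappa(U)$, let $d_V$ represent the
restriction to $V$. Put $(a,b)\preceq(a',b')$ iff
\[
\{V:a,b,a',b'\in V\mbox{ and }d_V(a,b)\le d_V(a',b')\}\in\cU.
\]
This is a total preorder. Let $d(a,b)$ be the equivalence class of $(a,b)$.

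On a given finite set of worlds, $d$ orders the pairs as $d_V$ does for
$\cU$-almost all $V$. So $d$ fits $\mid$, and it respects identity if all $d_V$
do. If $d(a_0,b)>d(a_1,b)>\cdots$, countable completeness gives one $V$ with
$d_V(a_0,b)>d_V(a_1,b)>\cdots$. This is impossible, since $d_V$ has well-ordered
columns. By Lemma~\ref{l:col}(2), $d$ represents $\mid$.

\medskip\noindent
(b)$\Rightarrow$(c). For each non-representable operator $\mid_0$ that satisfies
\Wit\ and whose set of worlds is a cardinal $\nu<\kappa$, form the postulate
that denies the following statement:
\begin{quote}
The $X_i$, $i<\nu$, are distinct singletons, and for all $i,j,k,l<\nu$ the
inclusion $X_k\subseteq(X_i\cup X_j)\mid(X_k\cup X_l)$ holds exactly when
$k\in\{i,j\}\mid_0\{k,l\}$.
\end{quote}
Its size is less than $\kappa$. By Lemma~\ref{l:col}(1), an operator satisfying
\Wit\ violates it iff one of its restrictions is isomorphic to $\mid_0$. So
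these postulates and \Wit\ hold for all representable operators, and by (b) they
hold for no others.

\medskip\noindent
(c)$\Rightarrow$(b). A non-representable operator violates one of the
characterizing postulates. If it satisfies \Wit, Lemma~\ref{l:ls} gives a
restriction to fewer than $\kappa$ worlds that violates the same postulate. That
restriction is not representable. \hfill$\Box$

\subsection{The result for symmetric pseudo-distances}

For comparison we record the following, which is in keeping with the loop
characterization of \cite{LMS}. Its proof shows where symmetry replaces the
large cardinal.

\begin{fact}
If an operator satisfies \Wit, and each finite restriction is representable by a
symmetric pseudo-distance, then so is the operator.
\end{fact}

\begin{proof}
Define $d$ as in the proof of (a)$\Rightarrow$(b), using any fine ultrafilter on
the finite subsets of $U$. Then $d$ is symmetric and fits $\mid$. Given $a$ and
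$B\ne\emptyset$, take $b\in\{a\}\mid B$. By \Wit, $b\in\{a\}\mid\{b,b'\}$, and so
$d(a,b)\le d(a,b')$, for all $b'\in B$. Hence $\{d(a,b):b\in U\}$ is
well-ordered. By symmetry this set is the column of $a$, and
Lemma~\ref{l:col}(2) applies.
\end{proof}

\section{The logical results}

\subsection{Introduction}

Let $M_\cL$ be the set of models of a classical propositional language $\cL$,
with the product topology. Its non-empty closed subsets are exactly the sets
$M(T)$ of models of consistent theories $T$. Write $Th(A)$ for the set of
formulas true throughout $A$.

A \emph{revision} assigns to consistent theories $T,T'$ a consistent,
deductively closed theory $T*T'\supseteq T'$, and is invariant under logical
equivalence of its arguments. It corresponds to an operation on non-empty closed
sets, by $M(T)\mid M(T')=M(T*T')$. Postulates are interpreted through this
operation, with the set variables ranging over non-empty closed sets.

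As in \cite{LMS}, $d$ \emph{represents} $*$ if always
$T*T'=Th(M(T)\mid_d M(T'))$. It is \emph{consistency preserving} if
$M(T)\mid_d M(T')$ is non-empty for all consistent $T,T'$, and
\emph{definability preserving} if these sets are closed.

Minima now have to exist on closed sets only. This weaker demand ties the
pseudo-distance to the topology, of which a postulate sees only the closed sets
assigned to its variables.

\subsection{The not necessarily symmetric case}

\begin{proposition}\label{p:log}
For each infinite cardinal $\mu$, there are a propositional language $\cL$ and a
revision $*$ for $\cL$ with the following properties.

(a) No pseudo-distance represents $*$.

(b) For any consistent theories $T_i$, $i<\mu$, there is a revision $*'$ for
$\cL$, represented by an identity-respecting, consistency and definability
preserving pseudo-distance, such that every postulate has the same truth value
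for $*$ and $*'$ when its variables are assigned sets among the $M(T_i)$.
\end{proposition}

\begin{corollary}\label{c:log}
No set of postulates characterizes the representable revisions in all
propositional languages. This remains so if the pseudo-distances are required to
respect identity, to preserve consistency, or to preserve definability, in any
combination.
\end{corollary}

To deduce the corollary, take $\mu$ at least the size of each proposed
postulate. If the postulates hold for all revisions in the class, then by (b)
they hold for $*$, which by (a) is outside the class.

We prove the proposition by coding a system that carries a topology.

\begin{definition}
Let $\theta=(2^\mu)^+$. Let $P$ be the disjoint union of a point $o$, a set
$Y=\{y_\alpha:\alpha\le\theta\}$, and sets $Z_\alpha=\{z_{\alpha,n}:n\le\omega\}$
for $\alpha<\theta$.

Give $Y$ and $Z_\alpha$ the order topologies of $\theta+1$ and $\omega+1$. The
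space $P$ is the topological sum of $Y$ and the one-point compactification, by
$o$, of the sum of the $Z_\alpha$. It is compact, Hausdorff and
zero-dimensional.

Let $\cW=\{P\}$, and let $E$ consist of the pairs
\[
(z_{\alpha,n+1},z_{\alpha,n}),\qquad(z_{\alpha,0},y_\alpha),\qquad
(y_{\alpha+1},z_{\alpha,\omega}),\qquad(y_0,y_\theta),
\]
for $\alpha<\theta$ and $n<\omega$.
\end{definition}

\begin{lemma}\label{l:top}
(1) No increasing function on $P$ attains a minimum on every non-empty closed
set.

(2) For each colouring of $P$ by at most $2^\mu$ colours, there are a
colour-preserving permutation $\sigma$ of $P$ and an increasing function $h$ on
$P$ that attains a minimum on $\sigma[F]$ for every non-empty closed $F$.
\end{lemma}

\begin{proof}
(1) Suppose $h$ is such a function. Its minimum on $Z_\alpha$ can be attained
only at $z_{\alpha,\omega}$. So
\[
h(y_{\alpha+1})<h(z_{\alpha,\omega})\le h(z_{\alpha,0})<h(y_\alpha)
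\]
for all $\alpha<\theta$. Also $h(y_0)<h(y_\theta)$. Thus $h$ has no minimum on
$Y$.

(2) There are at most $(2^\mu)^{\aleph_0}=2^\mu$ sequences of colours. So there
is $G\subseteq\theta$ of size $\theta$ such that, for each $n<\omega$, all
$z_{\alpha,n}$ with $\alpha\in G$ have the same colour. Let $\tau$ be a
permutation of $G$ all of whose orbits are infinite. Put
\[
\sigma(z_{\alpha,n})=z_{\tau^n(\alpha),n}\qquad(\alpha\in G,\ n<\omega),
\]
and let $\sigma$ fix all other points. This is a colour-preserving permutation.

For $\alpha<\theta$, let $g(\alpha)$ be the least element of $G$ that is
$\ge\alpha$. Order triples of ordinals lexicographically, using the usual order
in the first coordinate and the reversed order in the other two. Add a least
element $\bot$ and a greatest element $\top$. Put $h(o)=\bot$,
$h(y_\theta)=\top$, and $h(z_{\alpha,\omega})=\top$ for $\alpha\in G$. At the
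remaining points put
\[
h(y_\alpha)=(g(\alpha),\alpha,0),\qquad
h(z_{\alpha,n})=(g(\alpha),\alpha,1+n).
\]
Then $h$ is increasing. For the pair $(y_{\alpha+1},z_{\alpha,\omega})$ with
$\alpha\notin G$, this uses $g(\alpha+1)=g(\alpha)$; the other pairs are
immediate.

Let $F$ be closed and non-empty. If $o\in F$, the minimum on $\sigma[F]$ is at
$o$. Otherwise $F$ meets only finitely many $Z_\alpha$, and it suffices to treat
three cases.

Case 1: $F\subseteq Y$. Then $\sigma[F]=F$. We may assume $F\ne\{y_\theta\}$.
Let $\beta$ be the least index in $F$. The points of $F$ whose values have least
first coordinate are those with index at most $g(\beta)$. As $F$ is closed,
these indices have a greatest element, and there $h$ attains its minimum.

Case 2: $F\subseteq Z_\alpha$ with $\alpha\notin G$. Again $\sigma[F]=F$. Either
$F$ is finite, or it contains $z_{\alpha,\omega}$, where $h$ is least.

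Case 3: $F\subseteq Z_\alpha$ with $\alpha\in G$. The values
$h(\sigma(z_{\alpha,n}))$, $n<\omega$, have pairwise distinct first coordinates
$\tau^n(\alpha)$. Together with $\top$ they therefore form a well-ordered set.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:log}]
Let $N$ and $C$ be the nodes and targets of the system just defined. Write
$\hat p$ for the node $(p,P)$, whose target is $c_P$. The language $\cL$ has one
variable for each clopen subset of $P$, and one for each element of $N\cup C$
that is not of the form $\hat p$.

We identify nodes, targets and $\infty$ with distinct models. The model $\hat p$
makes true exactly the variables of the clopen sets containing $p$. Any other
element of $N\cup C$ makes true exactly its own variable. The model $\infty$
makes all variables false. Two properties follow.

(i) The map $p\mapsto\hat p$ is continuous and injective. By compactness, it is
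a homeomorphism onto a closed subset of $M_\cL$.

(ii) Every neighbourhood of $\infty$ contains all but finitely many targets. So
a closed set that omits $\infty$ contains only finitely many targets.

Apply Construction~\ref{con} with $U=M_\cL$. By (ii) and Fact~\ref{f:code}(2),
$A\mid B$ is closed whenever $A$ and $B$ are. So $T*T'=Th(M(T)\mid M(T'))$
defines a revision, whose operation on closed sets is $\mid$.

\medskip
(a) Suppose $d$ represents $*$. If $A$ is closed and $B$ is finite, then
$A\mid_d B$ and $A\mid B$ are finite sets with the same theory, hence equal. In
particular $d$ fits $\mid$. By Fact~\ref{f:code}(4), the function
$h(p)=d(\hat p,c_P)$ is increasing. For non-empty closed $F\subseteq P$, the set
$\hat F=\{\hat p:p\in F\}$ is closed by (i), so $\hat F\mid_d\{c_P\}=\{c_P\}$.
Thus $h$ attains a minimum on $F$, against Lemma~\ref{l:top}(1).

\medskip
(b) Colour $p\in P$ by $\{i<\mu:\hat p\in M(T_i)\}$, and take $\sigma$ and $h$
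from Lemma~\ref{l:top}(2). Let $\pi$ be the permutation of $M_\cL$ that sends
$\hat p$ to $\widehat{\sigma(p)}$ and fixes all other models. Then
$\pi[M(T_i)]=M(T_i)$ for each $i$. With $d_h$ as in Fact~\ref{f:code}(5) for
$Q=P$ and $V=M_\cL$, define
\[
A\mid'B=\pi^{-1}\bigl[\,\pi[A]\mid\pi[B]\,\bigr],\qquad
d'(u,v)=d_h(\pi(u),\pi(v)).
\]
The pseudo-distance $d'$ respects identity.

Let $A,B$ be non-empty and closed. The set $F=\{p:\hat p\in A\}$ is closed by
(i), and $\{p:\hat p\in\pi[A]\}=\sigma[F]$. So Fact~\ref{f:code}(5) applies to
$\pi[A]$ and $\pi[B]$, and gives $A\mid_{d'}B=A\mid'B\ne\emptyset$. Since $\pi$
fixes $\infty$ and every target, Fact~\ref{f:code}(2) holds for $\mid'$ as well.
By (ii), $A\mid'B$ is closed. Thus $d'$ preserves consistency and definability,
and represents the revision $T*'T'=Th(M(T)\mid'M(T'))$.

Finally, $\pi$ is an isomorphism from the operator $\mid'$ to the operator
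$\mid$, both considered on all non-empty sets of models, and it maps each
$M(T_i)$ onto itself. By induction on terms and formulas, a postulate whose
variables are assigned sets among the $M(T_i)$ has the same truth value for both
operators. All its terms denote closed sets, so these are its truth values for
$*'$ and $*$.
\end{proof}

\section{Conclusion}

For symmetric pseudo-distances, an operator that satisfies the witness condition
is representable as soon as its finite parts are. Without symmetry, the
corresponding threshold is exactly the least $\omega_1$-strongly compact
cardinal, and there is no threshold if no such cardinal exists. The reason is
that an operator determines how the distances from a given world compare, but
may leave open how the distances to a given world compare. Completing the latter
comparisons to well-orders, for all worlds at once, can be as hard as finding a
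countably complete ultrafilter.

The postulates obtained from the large cardinal merely list forbidden
restrictions, so their interest lies in their existence. The negative result for
theories lets the language depend on the size of the postulates. It does not
address a fixed language, and neither result addresses conditions with
existential quantifiers over sets or theories.

\end{document}
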